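# A Short Proof of the Approximation Guarantees for Matrix-Based Rényi's Entropy on Sequential Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dong, Gong, Chen, and Li showed that the matrix-based Rényi's entropy (MBRE) of a sequence of kernel matrices can be tracked with a factor $\sqrt\beta$ fewer random queries per step when the $\alpha$th powers of the matrices have relative nuclear-norm drift at most $\beta$. Their analysis imports a chain of results that ends in Gaussian random matrix theory. We give an elementary, self-contained proof for the same algorithms, with the same parameter orders and explicit constants. The central step examines the Hutch++ sketch one vector at a time: Hölder's inequality and the Cauchy–Schwarz inequality give a scalar recursion for its residual. For noninteger orders and positive definite matrices, we also show that Chebyshev approximation preserves small drift at a degree independent of $\beta$, a fact that the original argument needs but does not verify. As in that argument, the constants for relative error depend on a positive lower bound for the entropy, and we show that this dependence is unavoidable with Gaussian queries. Our query counts include initialization and rounding.**

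***Index Terms*—Chebyshev approximation, dynamic trace estimation, Hutch++, matrix-based Rényi's entropy (MBRE).**

## I. Introduction

The matrix-based Rényi's entropy (MBRE) [1] measures the information in a sample through the spectrum of its kernel matrix, so no density has to be estimated. Diagonalizing an $n\times n$ matrix takes $O(n^3)$ operations. The work [2] avoids this cost by using the randomized trace estimator Hutch++ [4]. For sequential data, Dong, Gong, Chen, and Li [3] combined that approach with the dynamic estimator of Dharangutte and Musco [5]. Their main result [3, Ths. 2 and 3] is that relative drift $\beta$ reduces the number of queries per step by a factor $\sqrt\beta$. Other algorithms for dynamic trace estimation are studied in [6] and [7].

The proof in [3] has several layers. It quotes three propositions from [2] and the dynamic guarantee of [5]. That guarantee uses the variance bound for Hutch++ [4, Th. 10]. The variance bound combines a spectral tail inequality with [8, Th. 10.5], which rests on a perturbation bound for projectors and on the mean of an inverse Wishart matrix. The recent survey [9] also analyzes Hutch++ through the theory of the randomized range finder. This theory compares a random subspace with the best low-rank approximation, which is more than the entropy problem requires.

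We bypass that comparison by following the residual as each vector is added. Viewing the range finder as a randomized greedy method is standard [10], and the scalar recursion we reach is familiar from greedy approximation [11]. The closest arguments we know are the one-step analyses of randomly pivoted Cholesky [12], [13]. In particular, Steinerberger [13] bounds a Frobenius decrement by an inequality between spectral moments. We are not aware of an earlier derivation of the Hutch++ variance bound in this way. The contributions are as follows.

1) We prove the nuclear-norm variance bound for Hutch++ using only the mean and variance of a quadratic form. One argument covers Gaussian and sign vectors, and all symmetric matrices.
2) We deduce [3, Ths. 2 and 3] without importing any result on trace estimation, low-rank approximation, or polynomial convergence rates. For noninteger orders, this includes a drift estimate missing from [3].
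3) We make explicit the entropy lower bound that [3] absorbs into its constants, and show that the Gaussian versions of the algorithms need it.

The algorithms are those of [3], and the induction over time is that of [5]. The query lower bounds of [3] are separate results and are not treated here.

## II. Preliminaries

Logarithms are natural. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. Recall that $\|X\|_F\le\|X\|_*$ and $\|XYZ\|_*\le\|X\|\,\|Y\|_*\|Z\|$.

*Definition 1 [1]:* Let $K$ be an $n\times n$ kernel Gram matrix with positive diagonal. Its normalized kernel matrix $A_{ij}=K_{ij}/(n\sqrt{K_{ii}K_{jj}})$ is positive semidefinite with unit trace. For $\alpha>0$, $\alpha\ne1$, its entropy is
$$S_\alpha(A)=\frac{1}{1-\alpha}\log\operatorname{tr}(A^\alpha).$$

*Problem 1 (Sequential Entropy Estimation):* Let $\epsilon,\delta,\beta\in(0,1)$, and let $A_1,\dots,A_m$ be normalized kernel matrices. Put
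$$\tau_i=\operatorname{tr}(A_i^\alpha),\qquad v=\max_i\tau_i,\qquad \rho=v/\min_i\tau_i .$$
Assume that
$$\|A_{i+1}^\alpha-A_i^\alpha\|_*\le\beta v\qquad(1\le i<m),\tag{1}$$
and let $\sigma\in(0,1]$ be a lower bound for all $S_\alpha(A_i)$. Using matrix-vector multiplications with the $A_i$, find estimates such that, for each $i$,
$$\mathbb P\Big[\,|\tilde S_\alpha(A_i)-S_\alpha(A_i)|\le\epsilon\, S_\alpha(A_i)\Big]\ge1-\delta.\tag{2}$$

The parameter $\sigma$ is not displayed in the theorems of [3]. It is the constant hidden in the $\Omega(|1-\alpha|)$ estimate of [3, Lemma 2], which their proofs use to bound $|\log\tau_i|$ from below. If all eigenvalues are at most $\mu<1$, one may take $\sigma=\min\{1,\log(1/\mu)\}$. Section IV explains why such a parameter is needed.

A *probe* is a random vector whose entries are independent, with mean $0$, variance $1$, and fourth moment at most $3$. Standard Gaussian vectors and uniform sign vectors are examples. For a probe $g$ and a symmetric matrix $B$, expanding the quadratic form gives
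$$\mathbb E\,g^\top Bg=\operatorname{tr}B,\qquad
\operatorname{Var}(g^\top Bg)=2\sum_{i\ne j}B_{ij}^2+\sum_i(\mathbb Eg_i^4-1)B_{ii}^2\le2\|B\|_F^2.\tag{3}$$

## III. Guarantees for MBRE on Sequential Data

This section recalls the estimators and states their guarantees. The proofs are in the Appendix.

### A. Randomized Approximation

Let $M$ be symmetric. Draw independent probes $g_1,\dots,g_s,g'_1,\dots,g'_s$, and let $P$ be the orthogonal projector onto the span of $Mg_1,\dots,Mg_s$. The Hutch++ estimator [4] is
$$h_s(M)=\operatorname{tr}(PMP)+\frac1s\sum_{j=1}^s {g'_j}^{\top}(I-P)M(I-P)g'_j .$$
It costs at most $3s$ multiplications with $M$.

*Theorem 1:* For every symmetric $M$ and every integer $s\ge1$,
$$\mathbb E\|(I-P)M\|_F^2\le\frac{3\|M\|_*^2}{s},\qquad
\mathbb E\,h_s(M)=\operatorname{tr}M,\qquad
\operatorname{Var}h_s(M)\le\frac{6\|M\|_*^2}{s^2}.$$

*Remark 1:* The rate is known [4], [5], and the Gaussian analysis in [4] has a better constant. The gain is in the proof. If $\|M\|_*=1$ and $F_j$ is the expected squared residual after $j$ probes, we show directly that $F_{j+1}\le F_j-F_j^2/3$.

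Both entropy algorithms of [3] are instances of the following scheme, with their choice $\beta$ of the shrinkage factor.

> **Algorithm 1** Sequential Approximation of MBRE [3], [5]
>
> **Input:** $A_1,\dots,A_m$, order $\alpha$, polynomial $f$, positive integers $s_0,s$, and $\beta$.
>
> 1. Write $M_i=f(A_i)$. Use fresh probes in every call to Hutch++.
> 2. Set $Z_1=h_{s_0}(M_1)$.
> 3. For $i=2,\dots,m$, set $Z_i=\beta\,h_s(M_i)+(1-\beta)\big(Z_{i-1}+h_s(M_i-M_{i-1})\big)$.
>
> **Return:** $\tilde S_\alpha(A_i)=\frac1{1-\alpha}\log Z_i$ for each $i$.

An outcome $Z_i\le0$ counts as a failure at time $i$. The number of multiplications with the $A_i$ is at most
$$\deg(f)\,\big(3s_0+9(m-1)s\big).\tag{4}$$

### B. Integer-Order Approach

*Theorem 2 (cf. [3, Th. 2]):* In Problem 1, let $\alpha\ge2$ be an integer and put
$$N=\frac{28\rho}{\epsilon\sigma\sqrt\delta}.$$
Algorithm 1 with $f(x)=x^\alpha$, $s_0\ge N$, and $s\ge\sqrt\beta N$ satisfies (2). With the smallest such integers, it uses $O\big(\alpha(m\sqrt\beta N+N+m)\big)$ matrix-vector multiplications.

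*Remark 2:* For fixed $\sigma$, these are the orders $s_0=O(\rho\sqrt{1/\delta}/\epsilon)$ and $s=O(\rho\sqrt{\beta/\delta}/\epsilon)$ of [3], rounded up to integers. The first term of the cost is the total stated there,
$$O\!\left(m\alpha\rho\,\frac{\sqrt{\beta/\delta}}{\epsilon}\right).$$
The other two terms pay for the initial call and for making at least one query per step. The algorithm incurs them under any analysis, although [3] omits them. They are absorbed when $\min\{m,N\}\ge\beta^{-1/2}$. The initialization term appears in [5], and the need for the rounding term is noted in [7].

### C. Noninteger-Order Approach

Suppose that all spectra lie in $[\nu,\mu]$, where $0<\nu<\mu$, and put $\kappa=\mu/\nu$. Let $T_k(\cos\omega)=\cos k\omega$ be the Chebyshev polynomials, and set
$$\hat T_k(x)=T_k\!\left(\frac{2x-\mu-\nu}{\mu-\nu}\right).$$
Let $q_t$ be the polynomial of degree at most $t$ that interpolates $x^\alpha$ at the zeros of $\hat T_{t+1}$. This is the polynomial given by the discrete coefficient formula in [3, Sec. III-C]. See [14] for its use in static trace estimation.

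*Theorem 3 (cf. [3, Th. 3]):* In Problem 1, let $\alpha>0$, $\alpha\ne1$, and let all spectra lie in $[\nu,\mu]$ as above. Put
$$\theta=\min\{1,\epsilon\sigma|1-\alpha|\},\qquad N=\frac{28\rho}{\theta\sqrt\delta},\qquad C_\alpha=44\cdot4^{\lceil\alpha\rceil}2^{\lceil1/\alpha\rceil}.$$
Algorithm 1 with $f=q_t$ satisfies (2) whenever
$$s_0\ge N,\qquad s\ge\sqrt\beta N,\qquad t\ge2\sqrt\kappa\,\log\frac{4C_\alpha\kappa^{\alpha+3/2}}{\theta}.$$
With the smallest such integers, it uses $O\big(t(m\sqrt\beta N+N+m)\big)$ matrix-vector multiplications.

*Remark 3:* Up to rounding, and with the logarithm read as at least $1$, these parameters are
$$s_0=O\!\left(\frac{\rho\sqrt{1/\delta}}{\epsilon|1-\alpha|}\right),\qquad
s=O\!\left(\frac{\rho\sqrt{\beta/\delta}}{\epsilon|1-\alpha|}\right),\qquad
t=O\!\left(\sqrt\kappa\log\frac{\kappa}{\epsilon|1-\alpha|}\right).$$
The constants depend only on $\alpha$ and $\sigma$, and stay bounded as $\alpha\to1$. As in Remark 2, the first term of the cost is the total stated in [3],
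$$O\!\left(m\rho\,\frac{\sqrt{\beta\kappa/\delta}}{\epsilon|1-\alpha|}\log\frac{\kappa}{\epsilon|1-\alpha|}\right).$$

*Remark 4:* The proof in [3] applies the dynamic trace bound to $q_t(A_i)$, whereas (1) concerns $A_i^\alpha$. Uniform approximation alone gives the former sequence a relative drift of $\beta+O(\theta)$, which is too large when $\beta\ll\theta$. Lemma 2 in the Appendix obtains the uniform error and the required drift bound from a single expansion.

## IV. Necessity of an Entropy Lower Bound

Algorithm 1 carries noise from one time to the next. This noise prevents relative accuracy when a later entropy is very small.

*Proposition 1:* Fix $\alpha>0$ with $\alpha\ne1$, $\epsilon,\beta\in(0,1)$, and $n\ge2$. For every $p>0$, there are positive definite normalized kernel matrices $A_1,A_2$ that satisfy (1), have $\rho\le2$, and have the following property. For all $s_0<n$, all $s$, and all $f$ with $f(A_1)\succeq A_1^\alpha/2$, Algorithm 1 with Gaussian probes estimates $S_\alpha(A_2)$ to relative error $\epsilon$ with probability at most $p$.

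*Remark 5:* The condition on $f$ holds for the polynomials in Theorems 2 and 3. Since $n$ is arbitrary, the bounds on $s_0$ in those theorems, and in [3], cannot hold with constants independent of the entropy.

## V. Conclusion

The sequential guarantees of [3] follow from two scalar recursions, one over the probes and one over time. For noninteger orders and positive definite matrices, the binomial series and a product rule supply the remaining estimate. For entropies bounded away from zero, the resulting proof recovers the original parameter orders with explicit constants and uses no random matrix theory.

## Appendix

### A. Proof of Theorem 1

*Proof:* The case $M=0$ is trivial, so scale to $\|M\|_*=1$. Let $P_j$ project onto the span of $Mg_1,\dots,Mg_j$, with $P_0=0$. Put
$$R_j=(I-P_j)M,\qquad F_j=\mathbb E\|R_j\|_F^2 .$$
Fix $j<s$, and write
$$g=g_{j+1},\qquad H=(R_j^\top R_j)^{1/2},\qquad w_k=g^\top H^kg .$$
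The matrix $H$ is independent of $g$, and $\|H\|_F\le\operatorname{tr}H=\|R_j\|_*\le1$. By (3),
$$\mathbb Ew_2=F_j,\qquad \mathbb Ew_1^2\le3 .$$

The probe $g$ adds the orthogonal direction $u=R_jg$ to the span. If $u\ne0$, then $R_{j+1}=(I-uu^\top/\|u\|^2)R_j$, so
$$d:=\|R_j\|_F^2-\|R_{j+1}\|_F^2=\frac{\|R_j^\top u\|^2}{\|u\|^2}=\frac{w_4}{w_2}.$$
Hölder's inequality in an eigenbasis of $H$ gives $w_2\le w_1^{2/3}w_4^{1/3}$, that is, $w_2\le w_1\sqrt d$. The last inequality also holds when $u=0$, since then $w_2=d=0$. By Cauchy–Schwarz,
$$F_j^2=(\mathbb Ew_2)^2\le\mathbb Ew_1^2\cdot\mathbb Ed\le3(F_j-F_{j+1}).$$
The sequence $F_j$ is nonincreasing. If $F_s>0$, it follows that
$$\frac1{F_{j+1}}-\frac1{F_j}\ge\frac{F_j-F_{j+1}}{F_j^2}\ge\frac13 .$$
Summing over $j<s$ yields $F_s\le3/s$, which is also true if $F_s=0$.

Conditionally on $P$, (3) shows that $h_s(M)$ has mean $\operatorname{tr}M$ and variance at most $\frac2s\|(I-P)M(I-P)\|_F^2\le\frac2s\|R_s\|_F^2$. Hence $h_s(M)$ is unbiased, with variance at most $2F_s/s\le6/s^2$. ∎

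### B. Proof of Theorem 2

The next lemma serves for both integer and noninteger orders.

*Lemma 1:* Let $\theta\in(0,1]$ and $N=28\rho/(\theta\sqrt\delta)$. Suppose that the matrices $M_i=f(A_i)$ satisfy
$$\|M_i-A_i^\alpha\|_*\le\frac{\theta\tau_i}{4}\quad(i\le m),\qquad \|M_{i+1}-M_i\|_*\le2\beta v\quad(i<m).\tag{5}$$
Run Algorithm 1 with $s_0\ge N$ and $s\ge\sqrt\beta N$. Then, for each $i$, with probability at least $1-\delta$,
$$|\tilde S_\alpha(A_i)-S_\alpha(A_i)|\le\theta/|1-\alpha| .$$

*Proof:* Put $D_i=Z_i-\operatorname{tr}M_i$. For $i\ge2$, linearity of the trace gives
$$D_i=(1-\beta)D_{i-1}+\beta\xi_i+(1-\beta)\xi_i',$$
where $\xi_i$ and $\xi_i'$ are the errors of $h_s(M_i)$ and $h_s(M_i-M_{i-1})$. The three terms are independent and centered. Since $\|M_i\|_*\le2v$, Theorem 1 and (5) give
$$\mathbb ED_1^2\le\frac{24v^2}{N^2},\qquad
\mathbb ED_i^2\le(1-\beta)\,\mathbb ED_{i-1}^2+\frac{48\beta^2v^2}{s^2}\le(1-\beta)\,\mathbb ED_{i-1}^2+\beta\,\frac{48v^2}{N^2}.$$
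By induction, $\mathbb ED_i^2\le48v^2/N^2$ for all $i$. Chebyshev's inequality then gives
$$\mathbb P\big[|D_i|>\theta\tau_i/4\big]\le\frac{768\rho^2}{\theta^2N^2}\le\delta .$$
Outside this event, (5) implies $|Z_i/\tau_i-1|\le\theta/2\le1/2$. Thus $Z_i>0$ and $|\log(Z_i/\tau_i)|\le\theta$. Divide by $|1-\alpha|$. ∎

*Proof of Theorem 2:* Here $M_i=A_i^\alpha$, so (5) follows from (1). Apply Lemma 1 with $\theta=\epsilon\sigma$. Since $|1-\alpha|\ge1$, the error is at most $\epsilon\sigma\le\epsilon S_\alpha(A_i)$. The cost follows from (4). ∎

### C. Proof of Theorem 3

The tools in the next lemma are classical: the binomial series, aliasing of Chebyshev polynomials [15], and termwise Lipschitz estimates for matrix functions [16].

*Lemma 2:* Let $t\ge1$, $\phi(x)=x^\alpha-q_t(x)$, and $\eta=C_\alpha\kappa^{\alpha+3/2}e^{-t/(2\sqrt\kappa)}$. For all $x\in[\nu,\mu]$ and all symmetric $A,B$ with spectra in $[\nu,\mu]$,
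$$|\phi(x)|\le\eta x^\alpha,\qquad \|\phi(A)-\phi(B)\|_*\le\eta\,\|A^\alpha-B^\alpha\|_* .$$

*Proof:* Both claims are invariant under scaling, so take $\mu=1$ and $\nu=1/\kappa$. Put
$$r=\frac{1-\sqrt\nu}{1+\sqrt\nu},\qquad c=\frac{(1+\sqrt\nu)^2}{4},\qquad b(a)=\sum_{k\ge0}\left|\binom ak\right| .$$
Then $c\le1$, $r\le1-\nu$, and $r\le e^{-2/\sqrt\kappa}$. Also $1\le b(a)\le2^{\lceil a\rceil}$ for $a>0$. Indeed, for $a\le1$ and $0<y<1$ we have $\sum_{k\ge1}|\binom ak|y^k=1-(1-y)^a\le1$, and Pascal's rule gives $b(a+1)\le2b(a)$.

*1) Expansion.* If $\hat T_1(x)=\cos\omega$, then $x=c(1+re^{\mathrm i\omega})(1+re^{-\mathrm i\omega})$. Multiplying two binomial series gives
$$x^\alpha=c^\alpha\sum_{j,l\ge0}\binom\alpha j\binom\alpha l r^{j+l}\,\hat T_{|j-l|}(x)=:\sum_{k\ge0}a_k\hat T_k(x).$$
Since $j+l\ge|j-l|$,
$$\sum_k|a_k|r^{-k}\le b(\alpha)^2.\tag{6}$$
Let $\mathcal I$ denote interpolation at the zeros of $\hat T_{t+1}$. It fixes $\hat T_k$ for $k\le t$. At the nodes, $(2t+2)\omega$ is an odd multiple of $\pi$, so $\hat T_k=-\hat T_{|2t+2-k|}$ there. This identity lowers the index whenever $k>t+1$. Hence every $\mathcal I\hat T_k$ is either $0$ or $\pm\hat T_j$ with $j\le t$, and
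$$\phi=\sum_{k>t}a_k\big(\hat T_k-\mathcal I\hat T_k\big).\tag{7}$$

*2) Product rule.* For a function $\psi$ on $[\nu,1]$, let $[\psi]\in[0,\infty]$ be the least constant such that
$$\|\psi(A)-\psi(B)\|_*\le[\psi]\,\|A^\alpha-B^\alpha\|_*$$
for all distinct symmetric $A,B$ with spectra in $[\nu,1]$. This seminorm vanishes on constants, is subadditive over pointwise convergent series, and satisfies $[x^\alpha]=1$. Adding and subtracting $\psi(B)\chi(A)$ shows that
$$[\psi\chi]\le[\psi]\,\|\chi\|_\infty+\|\psi\|_\infty[\chi].$$
With $y=1-\nu^\alpha$, this gives $[(x^\alpha-1)^k]\le ky^{k-1}\le1/(1-y)=\kappa^\alpha$ for $k\ge1$. The series $x=\sum_k\binom{1/\alpha}{k}(x^\alpha-1)^k$ therefore yields
$$[\hat T_1]=\frac{2[x]}{1-\nu}\le\frac{2\,b(1/\alpha)\kappa^\alpha}{r}.\tag{8}$$
For $k\ge2$, put $j=\lfloor k/2\rfloor$ and $l=\lceil k/2\rceil$. Then $\hat T_k=2\hat T_j\hat T_l-\hat T_{l-j}$ and $2j^3+2l^3+1\le k^3$. Every $\hat T_j$ is bounded by $1$, so the product rule and induction give
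$$[\hat T_k]\le k^3[\hat T_1]\qquad(k\ge0).\tag{9}$$

*3) Summation.* Estimate (7) term by term using (6), (8), and (9). Both $[\phi]$ and $\kappa^\alpha\|\phi\|_\infty$ are at most
$$4\,b(\alpha)^2\,b(1/\alpha)\,\kappa^\alpha\sup_{k>t}k^3r^{k-1}.$$
For $k>t\ge1$,
$$k^3r^{k-1}\le k^3e^{-k/\sqrt\kappa}\le11\,\kappa^{3/2}e^{-t/(2\sqrt\kappa)},$$
because $\max_{z\ge0}z^3e^{-z/2}=(6/e)^3<11$. Both quantities are thus at most $\eta$. Since $x^\alpha\ge\kappa^{-\alpha}$ on $[\nu,1]$, the lemma follows. ∎

The same proof covers the truncated Chebyshev series, for which the terms $\mathcal I\hat T_k$ in (7) are absent.

*Proof of Theorem 3:* The choice of $t$ gives $\eta\le\theta/4$. With $M_i=q_t(A_i)$, Lemma 2 and (1) imply
$$\|M_i-A_i^\alpha\|_*\le\frac{\theta\tau_i}4,\qquad
\|M_{i+1}-M_i\|_*\le(1+\eta)\|A_{i+1}^\alpha-A_i^\alpha\|_*\le2\beta v .$$
This is (5). By Lemma 1, with probability at least $1-\delta$ the error at time $i$ is at most $\theta/|1-\alpha|\le\epsilon\sigma\le\epsilon S_\alpha(A_i)$. The cost follows from (4). ∎

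### D. Proof of Proposition 1

*Proof:* For $0<y<1$, the matrix
$$B_y=\frac{(1-y)\mathbf 1\mathbf 1^\top+yI}{n}$$
is the normalized Gaussian kernel matrix of $n$ equidistant points. Its smallest eigenvalue is $y/n$, and $B_y^\alpha\to\mathbf 1\mathbf 1^\top/n$ as $y\to0$. We may therefore fix $y$ so that $A_1=B_y$ and $A_2=B_z$ satisfy (1) and $\rho\le2$ for every $z\in(0,y)$.

Condition on the projector $P$ of the first call and on all probes except that call's $g'_1$. Then $Z_2$ is a constant plus
$$\frac{1-\beta}{s_0}\,{g'_1}^{\top}Wg'_1,\qquad W=(I-P)f(A_1)(I-P).$$
Since $\operatorname{rank}P\le s_0<n$, the matrix $W$ has an eigenvalue of at least $(y/n)^\alpha/2$. Condition also on the components of $g'_1$ orthogonal to a corresponding eigenvector. Now $Z_2$ is a constant plus $\lambda G^2$, where $G$ is standard normal and
$$\lambda\ge\lambda_0:=\frac{(1-\beta)(y/n)^\alpha}{2n}.$$
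The density of $G^2$ is decreasing. Hence $Z_2$ lies in any fixed interval of length $\ell$ with probability at most $\mathbb P[G^2\le\ell/\lambda_0]\le\sqrt{\ell/\lambda_0}$.

Relative error $\epsilon$ requires $Z_2$ to lie between $\tau_2^{1-\epsilon}$ and $\tau_2^{1+\epsilon}$. As $z\to0$, we have $\tau_2\to1$, so the length of this interval tends to zero while $\lambda_0$ stays fixed. A sufficiently small $z$ proves the claim. ∎
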